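# Depth-Width Trade-offs for ReLU Networks in Every Dimension via Lyapunov Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Chatziafratis, Nagarajan, Panageas and Wang showed that if an interval map has a period that is not a power of two, then shallow ReLU networks need exponential width to represent its iterates. They conjectured that chaos is the main reason why depth is needed. They also pointed to physical systems, such as the three-body problem, to which Sharkovsky's theorem does not apply.

We prove a precise form of this conjecture for the iterates of every $C^\infty$ map, in every dimension, with constant $L^1$ error. The governing quantity is the top Lyapunov exponent $\lambda$ of a random input. If $\lambda=0$, one hidden layer of width $e^{o(t)}$ approximates the $t$-th iterate. If $\lambda>0$, networks with $l$ hidden layers need width growing at exponential rate $\lambda/l$, and a rate $O(1/l)$ is attainable. For every smooth diffeomorphism of a closed surface, and for Hamiltonian systems with two degrees of freedom, we attain the rate $\lambda/(l-2)$. This determines the trade-off to within two layers. For the remaining smooth maps, improving the constant $\lambda$ in the lower bound would separate $\mathsf P$ from $\mathsf{TC}^0$.

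## 1 Introduction

A basic goal of the theory of neural network expressivity is to recognize the functions that need depth. Telgarsky [Tel16] proved that the iterates of the tent map do, and asked for a characterization. Chatziafratis, Nagarajan, Panageas and Wang [CNPW19] traced his example to a point of period three and extended it through Sharkovsky's theorem. They conjectured that chaos is the main source of such separations, and suggested that it explains the use of deep networks in celestial mechanics and fluid dynamics.

To address this conjecture one has to leave the interval, since periods force very little in the plane. One also needs a converse, saying that shallow networks suffice in the absence of chaos. Finally, to know how much depth helps, one needs deep networks that match the lower bound. We treat all three questions.

Throughout, $I=[0,1]^d$, the map $f:I\to I$ is $C^\infty$, and $f^t$ is its $t$-th iterate. Inputs are drawn from a probability measure $\mu$ on $I$ that has a density. We do not assume that $f$ is invertible, hyperbolic or measure preserving. A network of depth $l$ and width $u$ has $l$ hidden layers of at most $u$ ReLUs each, an affine output layer, and unrestricted weights. The *error* of $g$ for $f^t$ is $\int|g-f^t|\,d\mu$.

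**Definition 1.1 (Width exponent).** Let $u_l(t,\varepsilon)$ be the least width of a depth-$l$ network with error at most $\varepsilon$ for $f^t$. Set
$$\omega_l=\lim_{\varepsilon\to0}\ \limsup_{t\to\infty}\frac1t\log u_l(t,\varepsilon).$$

### 1.1 Lyapunov Exponents

We measure chaos by the sensitivity of a random orbit to its initial condition. Let
$$\mathcal C=\Big\{x\in I:\limsup_{t\to\infty}\tfrac1t\log\|Df^t(x)\|>0\Big\},\qquad J_t(y)=\prod_{i=1}^d\max(1,s_i),$$
where $s_1,\dots,s_d$ are the singular values of $Df^t(y)$.

**Definition 1.2 (Top exponent and total expansion).** With limits taken as $t\to\infty$, set
$$\lambda=\inf\big\{a>0:\ \mu\{x:\|Df^t(x)\|>e^{at}\}\to0\big\},$$
$$H=\inf\big\{a>0:\ \mu\{x\in\mathcal C:J_t(f^{jt}(x))>e^{at}\}\to0\text{ for every integer }j\ge0\big\}.$$

Taking $j=0$ shows that $\lambda\le H$. Both are finite because $Df$ is bounded.

Suppose that $\mu$ is invariant. By Oseledets' theorem [Ose68], almost every $x$ then has Lyapunov exponents $\lambda_1(x)\ge\dots\ge\lambda_d(x)$, and $\lambda=\operatorname{ess\,sup}\lambda_1^+$. Moreover $H\le\operatorname{ess\,sup}\sum_i\lambda_i^+$ (Section 5.1). For an ergodic volume-preserving diffeomorphism, this sum is the Kolmogorov–Sinai entropy [Pes77].

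### 1.2 Periods and Entropy: Two Motivating Examples

The logistic map $3.83\,x(1-x)$ has period three, and hence positive topological entropy. However, almost every orbit converges to an attracting cycle [Guc79]. Thus $\lambda=0$, and the exponentially many oscillations of $f^t$ are invisible in $L^1$.

Next, apply $4x(1-x)$ to each of $d$ coordinates, and let $\mu$ be the invariant product of arcsine laws. Both the topological and the metric entropy equal $d\log2$, while $\lambda=\log 2$. Running $d$ networks side by side multiplies the width by only $d$, so the results below give $l\omega_l\to\log2$. Neither kind of entropy is therefore the right constant in higher dimension.

### 1.3 Informal Statements of Main Theorems

The first theorem identifies the smooth maps whose iterates need depth.

**Theorem 1.3.** *For every $f$ and $\mu$ as above,*
$$\omega_l\ge\frac{\lambda}{l}\quad(l\ge1),\qquad\quad \omega_1\le C_d\,\lambda,\qquad\quad \omega_l\le\frac{H}{l-2}\quad(l\ge3),$$
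*where $C_d$ depends only on $d$. In particular, either $\lambda=0$ and one hidden layer of subexponential width suffices, or $\lambda>0$ and $\omega_l=\Theta(1/l)$.*

The second theorem says that the bounds meet when orbits have at most one expanding direction.

**Theorem 1.4.** *For every $C^\infty$ diffeomorphism of a closed surface,*
$$\frac{\lambda}{l}\ \le\ \omega_l\ \le\ \frac{\lambda}{l-2}\qquad(l\ge3).$$
*The same holds for smooth Hamiltonian flows with two degrees of freedom and for smooth steady incompressible flows in $\mathbb R^3$, on compact invariant sets of positive volume.*

For these systems, width $e^{\beta t}$ is too small when $l<\lambda/\beta$ and is enough when $l>\lambda/\beta+2$. If $\lambda>0$, any three additional layers save an exponential factor in the width.

The formal statements are in Sections 4 and 5.1. Section 5.2 explains the obstacle to improving the lower bound when there are several expanding directions.

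### 1.4 Other Related Work

The closest results concern interval maps. Chatziafratis, Nagarajan and Panageas [CNP20] obtain $L^1$ lower bounds when the Lipschitz constant equals the growth rate of the oscillations, and they ask about the role of topological and metric entropy. Bu, Zhang and Luo [BZL20] bound the width through topological entropy, in the uniform norm and at an accuracy that depends on $t$. Sanford and Chatziafratis [SC21] reach constant accuracy for classes of unimodal maps, and their $L^1$ bounds again assume a matching Lipschitz constant. Outside dynamics, Bresler and Nagaraj [BN20] find the dependence on depth for classes defined by Fourier decay. Separations for specially constructed targets include [ES16, Saf26].

Our proofs borrow several ideas. The lower bound combines Telgarsky's count of linear pieces with Yomdin's estimate on volume growth [Yom87], and with a Hamming-ball count like the one in Katok's entropy formula [Kat80]. Burguet [Bur20] applied Yomdin's theory to Lebesgue-typical orbits. The upper bound uses the box count behind Ruelle's inequality [Rue78] and digit extraction [BMM98]. Trying all continuations of a block of steps at once is familiar from parallel GCD algorithms [KMR87], and storing monomials to make polynomials linear is Carleman's classical device. The new step in the construction is that a single layer both selects a block of the orbit and prepares the monomials needed for the next block.

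## 2 Further Background: The Covering Lemma and Taylor Chains

Extend $f$ to a compactly supported $C^\infty$ map of $\mathbb R^d$. Fix a power of two $A\ge\max(2,\sup\|Df\|)$. Constants in $O(\cdot)$ may depend on $f$, $\mu$ and parameters fixed beforehand, but never on the number of iterations. For every fixed $k\ge1$,
$$\sup\|D^kf^t\|=O(A^{kt}).\tag{2.1}$$
This is clear for $k=1$. For $k\ge2$, the chain rule and induction on $k$ give $\sup\|D^kf^{t+1}\|\le A\sup\|D^kf^t\|+O(A^{kt})$, which implies (2.1).

The following two lemmas are proved in Appendix A. The first is Yomdin's theorem for curves. It says that a curve cannot gain much length while it follows a prescribed sequence of small balls.

**Lemma 2.1 (Covering Lemma [Yom87]).** *For every $\eta>0$ there are an integer $q\ge1$ and $\delta>0$ with the following property. Let $\gamma:[0,1]\to I$ be a unit-speed segment, let $p_1,\dots,p_k\in\mathbb R^d$, and let*
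$$E=\{s:|f^{iq}(\gamma(s))-p_i|\le\delta\text{ for }1\le i\le k\}.$$
*Then $\int_E|(f^{kq}\circ\gamma)'|\le2e^{\eta kq}$.*

The second says that once a few points of an orbit are known approximately, the iterate is essentially a polynomial of bounded degree.

**Lemma 2.2 (Taylor chains).** *Fix $n\ge1$. For a large integer $\sigma$, put $\rho=A^{-2\sigma}$. There are polynomial maps $T_c$ of degree at most $2n+2$, one for each $c\in[-1,2]^d$, with the following properties.*

1. *Each $T_c$ is described by a string of $O(\sigma)$ bits, called its code. Its coefficients are affine functions of these bits, and the functions do not depend on $c$.*
2. *Let $j\le n$, and suppose that $|f^{i\sigma}(z)-c_i|\le d\rho$ for $0\le i<j$. Then $P=T_{c_{j-1}}\circ\dots\circ T_{c_0}$ satisfies*
$$|P(z)-f^{j\sigma}(z)|\le\rho^2,\qquad\|DP(z)-Df^{j\sigma}(z)\|\le1.$$

## 3 The Top Exponent Determines the Number of Oscillations

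**Definition 3.1 (Simple functions).** A measurable $g:I\to I$ is *$N$-simple* if every axis-parallel segment in $I$ splits into at most $N$ intervals on which each coordinate of $g$ is monotone.

Consider a network of depth $l$ and width $u$ along a polynomial arc of degree at most $r$. Each layer cuts each existing parameter interval at no more than $ru$ points. Hence the output is polynomial of degree at most $r$ on each of at most
$$(ru+1)^l\tag{3.1}$$
intervals. Clipping the output coordinates to $[0,1]$ preserves monotonicity and does not increase the error. Taking $r=1$, we see that a clipped network is $(u+1)^l$-simple.

### 3.1 Few oscillations force small derivatives

**Theorem 3.2.** *For all $\eta,\kappa>0$ there is $\varepsilon>0$ such that the following holds for all large $T$ and all $N\ge1$. If each of $f,f^2,\dots,f^T$ has an $N$-simple approximation with error at most $\varepsilon$, then*
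$$\mu\{x:\|Df^T(x)\|>Ne^{\eta T}\}\le\kappa.$$

*Proof.* Take $q$ and $\delta$ from Lemma 2.1 with $\eta/4$ in place of $\eta$, and put $k=\lfloor T/q\rfloor$. Partition $I$ into a grid of $Z$ cubes of diameter at most $\delta/2$. Let $g_s$ be the approximation of $f^s$.

Assign to $x$ the word of length $k$ whose $i$-th letter is the cube containing $g_{iq}(x)$. Along an axis-parallel segment, each letter is constant on each of $O(N)$ intervals. So only $O(TN)$ words occur on that segment.

Call the index $i$ *wrong* for $x$ if $|g_{iq}(x)-f^{iq}(x)|>\delta/2$. The expected number of wrong indices is at most $2\varepsilon k/\delta$. Put $\beta=4\varepsilon/(\delta\kappa)$, and let $G$ be the set of points with at most $\beta k$ wrong indices. By Markov's inequality, $\mu(G)\ge1-\kappa/2$.

For $x\in G$, replace the letter at each wrong index $i$ by the cube containing $f^{iq}(x)$. After this correction, $f^{iq}(x)$ is within $\delta$ of the center of the $i$-th letter for every $i$. Choose $\varepsilon$ so small that, for all $k$,
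$$\sum_{j\le\beta k}\binom kjZ^j\le e^{\eta k/4}.$$
Then the points of $G$ on one segment have $O(TNe^{\eta T/4})$ corrected words.

Apply Lemma 2.1 to each corrected word. The last $T-kq$ iterations cost a factor of at most $A^q$. Integrating over parallel segments and summing over the $d$ directions gives
$$\int_G\|Df^T(x)\|\,dx=O(TNe^{\eta T/2}).$$
So the part of $G$ on which $\|Df^T\|>Ne^{\eta T}$ has volume $O(Te^{-\eta T/2})$. Since $\mu$ has a density, this part has measure at most $\kappa/2$ for large $T$. ∎

### 3.2 Small derivatives force few oscillations

A general function can have a small derivative at most points and still jump very often in between. We show that iterates of a smooth map cannot behave in this way. Define
$$S_t(a)=\{x\in I:\ |f^t(x')-f^t(x)|\le e^{at}|x'-x|\text{ for all }x'\in I\}.$$

**Theorem 3.3.** *If $a>\lambda$, then $\mu(S_t(a))\to1$ as $t\to\infty$.*

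The proof uses the Remez inequality of Brudnyi and Ganzburg [BG73]. If $V\subset\mathbb R^d$ is a convex body, $E\subset V$ has relative volume at least $\gamma$, and $P$ is a real polynomial of degree at most $D$, then $\sup_V|P|\le(4d/\gamma)^D\sup_E|P|$.

*Proof.* Fix $\lambda<b<b'<a$ and an integer $n>2\log A/(b'-b)$. Put $\sigma=\lfloor t/n\rfloor$ and $\rho=A^{-2\sigma}$, so that $e^{(b-b')t}=o(\rho)$. By the definition of $\lambda$, the set
$$G=\{x:\|Df^{j\sigma}(x)\|\le e^{bt}\text{ for }1\le j\le n\}$$
has measure tending to one.

Divide $I$ into cubes of side $1/\lfloor e^{b't}\rfloor$. Fix $\gamma>0$, and call a cube *rich* if $G$ fills at least a fraction $\gamma$ of its volume. For a rich cube $Q$, let $Q^*\subset I$ be the box formed by $Q$ and all cubes touching it. We claim that, uniformly over rich cubes,
$$\sup_{Q^*}\|Df^{j\sigma}\|=O(e^{bt})\qquad(0\le j\le n).\tag{3.2}$$

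This is trivial for $j=0$. Suppose that it holds for all $i<j$, and let $c_i$ be the image of the center of $Q$ under $f^{i\sigma}$. For $z\in Q^*$, $i<j$ and large $t$,
$$|f^{i\sigma}(z)-c_i|=O(e^{(b-b')t})\le\rho.$$
Lemma 2.2 gives a single polynomial map $P$, of degree at most $(2n+2)^n$, with $\|DP-Df^{j\sigma}\|\le1$ on all of $Q^*$. The entries of $DP$ are bounded by $e^{bt}+1$ on $Q\cap G$, and this set has relative volume at least $\gamma3^{-d}$ in $Q^*$. The Remez inequality now gives (3.2) for $j$.

Since $t-n\sigma<n$, it follows that $f^t$ is $e^{at}$-Lipschitz on $Q^*$ for large $t$. If $x\in Q$ and $x'\in I\setminus Q^*$, then $|x'-x|\ge e^{-b't}$, and so
$$|f^t(x')-f^t(x)|\le\sqrt d\le e^{at}|x'-x|.$$
Thus every rich cube lies in $S_t(a)$. The part of $G$ outside the rich cubes has volume at most $\gamma$. As $\gamma$ is arbitrary and $\mu$ has a density, the theorem follows. ∎

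## 4 Exponent-Dependent Bounds for DNNs

### 4.1 The lower bound

**Theorem 4.1 (Lower Bound Theorem).** *Let $0<a<\lambda$. There are $\varepsilon,c>0$ with the following properties.*

1. *For infinitely many $t$, every network of depth $l$ and width $u$ with error at most $\varepsilon$ for $f^t$ satisfies $(u+1)^l\ge e^{at}$.*
2. *If $\mu$ is invariant, the same holds for every large $t$ and all $l\le ct$.*

*In particular, $\omega_l\ge\lambda/l$.*

*Proof of (1).* Choose $\eta>0$ with $a+\eta<\lambda$. By the definition of $\lambda$, there is $\kappa>0$ such that $\mu\{\|Df^T\|>e^{(a+\eta)T}\}>\kappa$ for infinitely many $T$. Take $\varepsilon$ from Theorem 3.2.

If (1) fails, then for every large $s$ the iterate $f^s$ has an $e^{as}$-simple approximation with error at most $\varepsilon$. The finitely many other iterates can be approximated by step functions on a fixed grid. So Theorem 3.2 applies with $N=e^{aT}$ for every large $T$, which is a contradiction.

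*Proof of (2).* We show that a small network for $f^t$ would give simple approximations up to the later time $(1+\theta)t$. Choose in turn $\theta\in(0,1)$, an integer $r\ge3/\theta$, and $c>0$ so that
$$a+2\theta\log A+c\log r<\lambda.\tag{4.1}$$
Then choose $b>\lambda$ and $\eta>0$ with $b/(1+\theta)+\eta<\lambda$. Put $T=\lceil(1+\theta)t\rceil$ and $N=e^{bt}$.

By invariance, $\frac1T\log\|Df^T\|$ converges almost everywhere to a function with essential supremum $\lambda$. So there is $\kappa>0$ with $\mu\{\|Df^T\|>Ne^{\eta T}\}>\kappa$ for all large $t$. Let $\varepsilon_0$ be the accuracy given by Theorem 3.2.

Suppose that $t$ is large and that $g$ is a clipped network with $l\le ct$, with $(u+1)^l<e^{at}$, and with error at most $\varepsilon_0/2$ for $f^t$. We contradict Theorem 3.2 by giving an $N$-simple approximation of $f^s$, with error at most $\varepsilon_0$, for every $s\le T$.

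*The case $s\le t$.* Use $f^s(\hat x)$, where $\hat x$ is $x$ rounded down to the grid of mesh $1/\lfloor N/2\rfloor$. Fix $b_0\in(\lambda,b)$. The error is at most
$$\sqrt d\,\mu(I\setminus S_s(b_0))+O(e^{(b_0-b)t}).$$
By Theorem 3.3, this is below $\varepsilon_0$ once $s$ exceeds a constant $s_0$. For $s\le s_0$ the error is $O(1/N)$.

*The case $s=t+k$ with $1\le k\le\theta t+1$.* Let $F$ be the piecewise Taylor approximation of $f^k$ of degree $r$ on a grid of mesh $A^{-2\theta t}$. By (2.1),
$$|F-f^k|=O(A^{-(r+1)\theta t})=O(A^{-3t}).$$
Let $x\sim\mu$, and let $\xi$ be independent of $x$ and uniform in the ball of radius $A^{-2t}$ about zero. The laws of $F(x)+\xi$ and $f^k(x)+\xi$ differ by $O(A^{-t})$ in total variation. By invariance, the second is the law of $x+\xi$. This tends to $\mu$ in total variation, because translation is continuous in $L^1$. Since $g$ and $f^t$ are uniformly bounded,
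$$\mathbb E\,\big|g(F(x)+\xi)-f^t(F(x)+\xi)\big|\le\varepsilon_0/2+o(1),$$
uniformly in $k$. Also $|f^t(F(x)+\xi)-f^{t+k}(x)|=O(A^{-t})$. So for some fixed value of $\xi$, the function $g(F(\cdot)+\xi)$ has error at most $\varepsilon_0$ for $f^{t+k}$.

The map $F+\xi$ sends an axis-parallel segment to $O(A^{2\theta t})$ polynomial arcs of degree at most $r$. By (3.1), the approximation is $O(A^{2\theta t}r^l(u+1)^l)$-simple. By (4.1), it is $N$-simple. ∎

### 4.2 Warm up: One hidden layer

**Proposition 4.2.** *We have $\omega_1\le C_d\lambda$.*

*Proof.* Let $a>\lambda$. Each coordinate of $f^t$ is $e^{at}$-Lipschitz on $S_t(a)$, so it extends to an $e^{at}$-Lipschitz function $I\to[0,1]$. By Theorem 3.3, the error of this extension tends to zero.

For fixed $d$, a $K$-Lipschitz function $I\to[0,1]$ is uniformly $\varepsilon$-close to a network with one hidden layer of width $\operatorname{poly}(K/\varepsilon)$. To see this, extend the function evenly and periodically in each coordinate, and take a Fejér mean of order $\operatorname{poly}(K/\varepsilon)$. Each term is a bounded multiple of the sine or cosine of one linear form. It can therefore be interpolated to the required accuracy by $\operatorname{poly}(K/\varepsilon)$ ReLUs. Now take $K=e^{at}$ and let $a\downarrow\lambda$. ∎

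### 4.3 Every depth greater than two

**Theorem 4.3 (Upper Bound Theorem).** *Let $l\ge3$ and $\varepsilon,\eta>0$. For every large $t$, there is a network of depth $l$ and width at most $e^{(H+\eta)t/(l-2)}$ with error at most $\varepsilon$ for $f^t$.*

It is not enough to compose one-layer approximations of $f^{t/l}$. The first of them would need accuracy about $e^{-\lambda t}$, and for a nonlinear map that already takes width $e^{\Omega(t)}$ at a rate independent of $l$. Our network instead reads the digits of $x$ gradually. Each layer recomputes the orbit from the digits read so far, and identifies the small cubes that the orbit visits during the next block of time.

*Proof.* Fix $a>H$ and an integer $m\ge1$ such that $a+4d\log A/m<H+\eta$. Put
$$n=(l-2)m,\qquad\sigma=\lfloor t/n\rfloor,\qquad\rho=A^{-2\sigma},\qquad y_j=f^{j\sigma}(x)\quad(0\le j\le n).$$
Fix also $\theta\in(0,1)$ with $(n+1)d^{3/2}\theta\le\varepsilon/2$.

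**Good inputs.** Tile $\mathbb R^d$ by a grid of cubes of side $\rho$, and let $c_j=c_j(x)$ be the center of the cube containing $y_j$. Call $x\in[0,1)^d$ *good* if it satisfies the following three conditions.

- **(G1)** $|y_j-c_j|_\infty\le(1-\theta)\rho/2$ for $0\le j\le n$.
- **(G2)** $x\in S_{j\sigma}(a)$ for $1\le j\le n$.
- **(G3)** Either $J_\sigma(y_j)\le e^{a\sigma}$ for all $0\le j<n$, or $x\in S_{j\sigma}(\frac1n\log A)$ for all $1\le j\le n$.

For a uniformly random translate of the grid, (G1) fails with probability at most $(n+1)d\theta$. Fix a translate for which it fails on a set of at most this measure. Since $a>\lambda$, Theorem 3.3 shows that (G2) fails with probability $o(1)$.

On $\mathcal C$, the first alternative in (G3) fails with probability $o(1)$, by the definition of $H$. If $\mu(I\setminus\mathcal C)>0$, then $\mu$ conditioned on $I\setminus\mathcal C$ has top exponent zero. Applying Theorem 3.3 to this measure shows that, off $\mathcal C$, the second alternative fails with probability $o(1)$. Altogether,
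$$\mu\{x\text{ is not good}\}\le(n+1)d\theta+o(1).\tag{4.2}$$

**The dictionary.** For $1\le k\le l-2$, the *$k$-th word* of $x$ is $w_k(x)=(c_{(k-1)m},\dots,c_{km})$. Let $\mathcal D$ be the set of all words of good inputs.

**Claim 4.4.** $|\mathcal D|=O(e^{am\sigma}\rho^{-2d})$.

Consider first the inputs that satisfy the first alternative in (G3). Suppose that a grid cube contains a point $y$ with $J_\sigma(y)\le e^{a\sigma}$. By (2.1), on this cube $f^\sigma$ differs from its linearization at $y$ by $O(A^{2\sigma}\rho^2)=O(\rho)$. So the image of the cube lies in a rotated box with sides $O(\rho\max(1,s_i))$, where the $s_i$ are the singular values of $Df^\sigma(y)$. By comparing volumes, this box meets $O(e^{a\sigma})$ grid cubes. There are thus $O(\rho^{-d})$ choices for the first letter of a word, and $O(e^{a\sigma})$ choices for each of the next $m$ letters.

Now take two good inputs that satisfy the second alternative and are within $\rho^2$ of each other. Their points $y_j$ are within $A^\sigma\rho^2=o(\rho)$ of each other, so by (G1) they have the same words. Such inputs contribute $O(\rho^{-2d})$ words. This proves the claim.

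**Testing a word with one inequality.** Let $B$ be the least power of two with $B\ge\sqrt d\,e^{am\sigma}\rho^{-2}$. Let $x^{(k)}$ be $x$ with each coordinate truncated to $k$ digits in base $B$. Then $|x-x^{(k)}|\le e^{-akm\sigma}\rho^2$ for $k\ge1$. For good $x$ and $1\le k\le l-2$, condition (G2) gives
$$|f^{j\sigma}(x^{(k)})-y_j|\le\rho^2\qquad(0\le j\le km).\tag{4.3}$$

Let $\beta_k$ be the string consisting of the bits of $x^{(k)}$ and the codes of $T_{c_j}$ for $j<(k-1)m$. It has length $O(t)$. Given this string and a candidate word $w=(c'_{(k-1)m},\dots,c'_{km})\in\mathcal D$, define
$$z_0=x^{(k)},\qquad z_{j+1}=\begin{cases}T_{c_j}(z_j),&j<(k-1)m,\\ T_{c'_j}(z_j),&(k-1)m\le j<km.\end{cases}$$
Fix an integer $p$ with $d(m+1)(1-\theta/2)^{2p}\le1/2$, and set
$$\Phi_{k,w}=\sum_{j=(k-1)m}^{km}\ \sum_{i=1}^d\Big(\frac{2(z_j-c'_j)_i}{\rho}\Big)^{2p}.$$

For fixed $k$ and $w$, Lemma 2.2(1) shows that $\Phi_{k,w}$ is a polynomial in the bits of $\beta_k$. Its degree is at most a constant $\Delta$ that does not depend on $t$. It is defined and nonnegative on all bit strings of this length, including those that come from no input. We say that $w$ *passes* if $\Phi_{k,w}\le1/2$.

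**Claim 4.5.** *On any bit string, at most one word passes. On the string $\beta_k$ of a good input $x$, the word $w_k(x)$ passes.*

Suppose that two words first differ at position $j$. They produce the same point $z_j$. If both passed, $z_j$ would lie in the interiors of two different grid cubes, which is impossible.

For the true word, (G1) and (4.3) verify the hypothesis of Lemma 2.2(2) at $z=x^{(k)}$. Hence $|z_j-y_j|\le2\rho^2$ for $j\le km$. For large $t$ this gives $|z_j-c_j|_\infty\le(1-\theta/2)\rho/2$, and the choice of $p$ proves the claim.

**The network.** We first use threshold units $\mathbf 1[s\ge0]$ and linear units. Call a quantity *available after layer $i$* if it is an affine function of the outputs of that layer. One linear unit keeps a quantity available for one more layer. The network has two parts that run side by side.

*The first part reads digits.* Suppose that the remainder $v\in[0,1)$ of a coordinate of $x$ is available after layer $i-1$. Initially, $v$ is the coordinate itself. Layer $i$ contains the units $\mathbf 1[Bv\ge h]$ for $1\le h<B$. Every function of the digit $\lfloor Bv\rfloor$ is an affine combination of these units. So the bits of this digit become available, and so does the next remainder $Bv-\lfloor Bv\rfloor$. Thus the bits of $x^{(i)}$ are available after layer $i$, using $dB+O(t)$ units per layer.

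*The second part finds the words.* It maintains the following invariant for $1\le k\le l-2$:

> After layer $k+1$, all monomials of degree at most $\Delta$ in some bit string $\tilde\beta_k$ are available. If $x$ is good, then $\tilde\beta_k=\beta_k$.

The string $\beta_1$ consists of the bits of $x^{(1)}$, and these are available after layer 1. Each monomial in them is a conjunction, which takes one threshold unit in layer 2. This establishes the invariant for $k=1$.

Assume the invariant for $k$. Then every $\Phi_{k,w}(\tilde\beta_k)$ is available after layer $k+1$. So is the string $\alpha$ formed by the bits of $x^{(k+1)}$ and the codes stored in $\tilde\beta_k$. For each $w\in\mathcal D$ and each set $Y$ of at most $\Delta$ positions of $\alpha$, place in layer $k+2$ the threshold unit
$$U_{w,Y}=\mathbf 1\Big[\Phi_{k,w}(\tilde\beta_k)+\sum_{i\in Y}(1-\alpha_i)\le\tfrac12\Big]=\mathbf 1[w\text{ passes}]\cdot\prod_{i\in Y}\alpha_i.$$
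The second equality holds because $\Phi_{k,w}\ge0$.

If a word passes, let $\tilde\beta_{k+1}$ consist of $\alpha$ and the codes belonging to the first $m$ letters of that word. If no word passes, let $\tilde\beta_{k+1}$ be the zero string. By Claim 4.5, every nonconstant monomial of degree at most $\Delta$ in $\tilde\beta_{k+1}$ has the form
$$\sum_{w\in\mathcal D}\psi(w)\,U_{w,Y}.$$
Here $Y$ lists the bits of $\alpha$ that occur in the monomial, and the constant $\psi(w)\in\{0,1\}$ is the product of the relevant code bits of $w$. So all these monomials are available after layer $k+2$. Claim 4.5 also gives $\tilde\beta_{k+1}=\beta_{k+1}$ for good $x$. The invariant is preserved.

The units for $k=l-2$ lie in layer $l$. Using these units, the network outputs
$$\sum_{w\in\mathcal D}f^{\,t-n\sigma}(\text{last letter of }w)\;U_{w,\emptyset}.$$

**Error and width.** Recall that $t-n\sigma<n$. On a good input the output is $f^{t-n\sigma}(c_n)$, which is within $O(\rho)$ of $f^t(x)$. On any other input in $[0,1)^d$, at most one term of the sum is nonzero, so the output is within $O(\rho)$ of $I$. By (4.2) and the choice of $\theta$, the error is at most $\varepsilon/2+o(1)$.

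Replace each linear unit by two ReLUs, and replace each threshold $\mathbf 1[s\ge0]$ by
$$\operatorname{ReLU}(Ms+1)-\operatorname{ReLU}(Ms).$$
On each fixed input, the two networks agree for all large $M$, by induction on the layers. The replaced thresholds take values in $[0,1]$, so the output is bounded independently of $M$. By dominated convergence, the ReLU network has error at most $\varepsilon$ for large $M$.

There are $t^{O(1)}$ sets $Y$. By Claim 4.4 and the choice of $B$, the width is at most
$$t^{O(1)}e^{am\sigma}A^{4d\sigma}\ \le\ t^{O(1)}\exp\Big(\frac{t}{l-2}\Big(a+\frac{4d\log A}{m}\Big)\Big).$$
For large $t$ this is at most $e^{(H+\eta)t/(l-2)}$. ∎

Theorem 1.3 follows from Theorem 4.1, Proposition 4.2 and Theorem 4.3.

## 5 Further Discussions

### 5.1 Systems for which the bounds meet

A point $x$ is *generic* for an invariant probability measure $\nu$ if the averages of every continuous function along the orbit of $x$ converge to its $\nu$-integral.

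**Lemma 5.1.** *If $x$ is generic for an ergodic measure $\nu$, then for every $j\ge0$,*
$$\limsup_{t\to\infty}\frac1t\log J_t(f^{jt}(x))\le\sum_i\lambda_i^+(\nu).$$

*Proof.* The number $J_t$ is the norm of the map induced by $Df^t$ on the full exterior algebra. It is therefore continuous, at least one, and submultiplicative along orbits. Cut an orbit into blocks of length $q$ and average over the $q$ possible offsets. This gives
$$\log J_t(y)\le\frac1q\sum_{s<t}\log J_q(f^s(y))+2qd\log A.$$
By genericity, averages over the time window $[jt,(j+1)t)$ also converge to the $\nu$-integral. So the upper limit is at most $\frac1q\int\log J_q\,d\nu$. By Oseledets' theorem, this tends to $\sum_i\lambda_i^+(\nu)$ as $q\to\infty$. ∎

**Corollary 5.2 (Conservative systems).** *If $\mu$ is invariant, then*
$$H\le\operatorname{ess\,sup}\sum_i\lambda_i^+\le d\lambda.$$
*If in addition almost every point has at most one positive exponent, counted with multiplicity, then $H=\lambda$. In that case $\lambda/l\le\omega_l\le\lambda/(l-2)$ for all $l\ge3$.*

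*Proof.* Almost every point is generic for its ergodic component and has the same exponents as that component. Apply Lemma 5.1 and Theorem 1.3. ∎

This covers the flows in Theorem 1.4. Rescale the compact invariant set into the interior of $I$, and let $\mu$ be normalized volume on it. Let $f$ be the time-one map, modified away from this set so that $f(I)\subset I$.

At almost every point where the vector field is nonzero, recurrence shows that the direction of the flow has exponent zero. At almost every point where the field vanishes, so does its derivative, and all exponents are zero. The exponents of an incompressible flow in $\mathbb R^3$ sum to zero. Those of a Hamiltonian flow in $\mathbb R^4$ come in opposite pairs. In both cases at most one exponent is positive.

One example is the planar circular restricted three-body problem, on any compact, invariant, collision-free set of positive volume.

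For surfaces, no conservation law is needed. Let $\varphi$ be a $C^\infty$ diffeomorphism of a closed surface $M$ embedded in Euclidean space. Let $\iota:[0,1]^2\to M$ be a smooth surjection whose Jacobian is nonzero almost everywhere, such as angle coordinates on the torus. The network receives a uniform point of $[0,1]^2$ and has to approximate $\varphi^t\circ\iota$.

An *SRB measure* is an invariant measure that has a positive exponent almost everywhere and absolutely continuous conditional measures on unstable manifolds. An ergodic SRB measure $\nu$ of $\varphi$ has one positive exponent $\lambda_1(\nu)$ and one negative exponent. We use two published results.

- Almost every point of $M$ with $\limsup_t\frac1t\log\|D\varphi^t\|>0$ is generic for an ergodic SRB measure [Bur24]. Here "almost every" refers to area.
- For each ergodic SRB measure $\nu$, we have $\frac1t\log\|D\varphi^t\|\to\lambda_1(\nu)$ on a set of positive area [PS89, Tsu91].

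**Corollary 5.3 (All surface diffeomorphisms).** *Let $\lambda_*$ be the supremum of $\lambda_1(\nu)$ over the ergodic SRB measures of $\varphi$, or zero if there are none. Then $\lambda=H=\lambda_*$, and so*
$$\lambda_*/l\le\omega_l\le\lambda_*/(l-2)\qquad(l\ge3).$$

*Proof.* We first put the problem in the setting of Section 1. Rescale $M$ into the interior of a cube $I$. Let $\mu$ be uniform on a small cube $Q\subset I$ disjoint from $M$, and let $\mathrm{pr}:Q\to[0,1]^2$ be the rescaled projection onto two coordinates. Let $\pi$ be the nearest-point projection onto $M$.

A partition of unity gives a smooth map $f:I\to I$ that equals $\varphi\circ\pi$ near $M$ and $\varphi\circ\iota\circ\mathrm{pr}$ on $Q$. Then $f^t=\varphi^t\circ\iota\circ\mathrm{pr}$ on $Q$. By Fubini's theorem, the unused input coordinates can be fixed without increasing the error, so the two approximation problems have the same width exponents. On $M$, the maps $Df^t$ and $D\varphi^t$ have the same nonzero singular values. The law of $\iota(\mathrm{pr}(x))$ has the same null sets as area.

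The first cited result and Lemma 5.1 now give $H\le\lambda_*$. The second gives $\lambda\ge\lambda_*$. Since $\lambda\le H$, all three numbers are equal. ∎

This completes the proof of Theorem 1.4.

### 5.2 Several expanding directions

When $H>\lambda$, Theorem 1.3 leaves a constant factor undetermined. The product example in Section 1.2 attains the lower bound. Proving that some smooth map does not attain it would require a major circuit lower bound. Barriers of this kind for depth separation were developed by Vardi and Shamir [VS20].

**Proposition 5.4.** *If some $f$ and $\mu$ satisfy $\limsup_{l\to\infty}l\omega_l>\lambda$, then $\mathsf P$ is not contained in non-uniform $\mathsf{TC}^0$.*

*Proof.* Assume the containment. Circuit evaluation is in $\mathsf P$. So there are absolute constants $l_0$ and $C$ such that every Boolean circuit of size $S\ge2$ has an equivalent threshold circuit of depth $l_0$ and size at most $S^C$.

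Fix $l>l_0$ and $a>\lambda$. As in Section 4.3, use $l-l_0$ layers of width $O(e^{at/(l-l_0)})$ to read the bits of a point $\hat x\in I$ with $|x-\hat x|\le e^{-at}$. Theorem 3.3, applied with an exponent between $\lambda$ and $a$, shows that $f^t(\hat x)$ has error $o(1)$.

Fix $n$, and put $\sigma=\lfloor t/n\rfloor$ and $\rho=A^{-2\sigma}$. Set $z_0=\hat x$ and $z_{j+1}=T_{c_j}(z_j)$, where $c_j$ is a point of $\rho\mathbb Z^d$ nearest to $z_j$. By induction and Lemma 2.2, $|z_j-f^{j\sigma}(\hat x)|\le\rho^2$ for $j\le n$. Hence $f^{t-n\sigma}(c_n)$ is within $O(\rho)$ of $f^t(\hat x)$.

Computing this point to $t$ binary places takes $n+1$ lookups in tables with $O(\rho^{-d})$ entries, together with exact arithmetic on numbers of $O(t)$ bits. This is a Boolean circuit of size $t^{O(1)}A^{2dt/n}$. If $n$ is large, the equivalent threshold circuit has size below $e^{at/(l-l_0)}$ for large $t$. Converting thresholds to ReLUs as before and letting $a\downarrow\lambda$ gives $\omega_l\le\lambda/(l-l_0)$. Thus $l\omega_l\to\lambda$ for every $f$ and $\mu$. ∎

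### 5.3 The top exponent as a natural characterization

The authors of [CNPW19] ask how the relevant period could be assessed in a practical prediction task. For smooth dynamics and average error, our results replace the period by the top Lyapunov exponent, which is routinely estimated by simulation. With one expanding direction, each layer of width $u$ buys about $(\log u)/\lambda$ steps of prediction.

Several questions remain. We do not know whether the two extra layers in Theorem 4.3 are necessary, or whether $l\omega_l\to\lambda$ for every smooth map. Our upper bounds concern fixed depth as $t\to\infty$, and their subexponential factors are large. Finally, proving that $\lambda>0$ for a particular mechanical system is a separate problem, which these results do not address.

## A Appendix

**Proof of Lemma 2.1.** We follow Yomdin's argument. The integers $r\ge2$ and $q$, and then $\delta\le1$, are chosen at the end. Derivatives of a curve on an interval are taken after affine reparametrization by $[0,1]$. Call a curve *tame* if its derivatives of orders $1,\dots,r$ are bounded by $\delta$. A tame curve has length at most $\delta$.

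Let $\phi$ be tame, let $\psi=f^q\circ\phi$, and let $p\in\mathbb R^d$. By the chain rule,
$$|\psi^{(r)}|\le A^q\delta+C_{q,r}\delta^2\le2A^q\delta,$$
provided that $\delta$ is small in terms of $f$, $q$ and $r$. Split the domain into $\lceil(2A^q)^{1/r}\rceil$ equal parts. On each part $|\psi^{(r)}|\le\delta$, so $\psi$ is within $\delta$ of a polynomial curve $P$ of degree less than $r$.

The set $\{|P-p|\le2\delta\}$ contains $\{|\psi-p|\le\delta\}$ and has at most $2r$ components. On each component that is not a point, we have $|\psi-p|\le3\delta$ and $|\psi^{(r)}|\le\delta$. By Taylor's formula and the equivalence of norms on polynomials of degree less than $r$, all derivatives of orders $1,\dots,r$ are bounded there by $C_r\delta$. Splitting the component into $\lceil C_r\rceil$ equal parts makes $\psi$ tame on each part.

Thus, apart from finitely many points, $\{|\psi-p|\le\delta\}$ is covered by at most $C'_rA^{q/r}$ intervals on which $\psi$ is tame. The constant $C'_r$ depends only on $r$ and $d$. Choose $r$, and then $q$, so that $C'_rA^{q/r}\le e^{\eta q}$. Then choose $\delta$ as required above.

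The segment $\gamma$ splits into $\lceil1/\delta\rceil$ tame pieces. Apply the preceding step with $p_1,\dots,p_k$ in turn. Up to a finite set, this covers $E$ by at most $\lceil1/\delta\rceil e^{\eta kq}$ intervals, on each of which $f^{kq}\circ\gamma$ has length at most $\delta$. Since $\delta\lceil1/\delta\rceil\le2$, the lemma follows. ∎

**Proof of Lemma 2.2.** Put $r=2n+2$ and $K=A^\sigma$, so that $\rho=K^{-2}$. Take the Taylor polynomial of $f^\sigma$ at $c$ of degree $r$. By (2.1), its coefficients in the standard monomial basis are $O(K^r)$. Round them to multiples of $K^{-r-1}$, and call the result $T_c$. Writing the coefficients in binary with a common offset proves (1).

On the ball of radius $2d\rho$ about $c$, Taylor's formula and (2.1) give
$$|T_c-f^\sigma|=O(K^{-r-1}),\qquad\|DT_c-Df^\sigma\|=O(K^{1-r}).$$
Let $z_0=z$, $z_{i+1}=T_{c_i}(z_i)$ and $e_i=|z_i-f^{i\sigma}(z)|$. As long as $e_i\le\rho$, the point $z_i$ lies in this ball about $c_i$, and
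$$e_{i+1}\le Ke_i+O(K^{-r-1}).$$
By induction, $e_i=O(K^{n-r-2})=O(K^{-n-4})$ for all $i\le j$. For large $\sigma$ this is at most $\rho^2$, which proves the first estimate in (2).

For the second, the factors $DT_{c_i}(z_i)$ and $Df^\sigma(f^{i\sigma}(z))$ have norm $O(K)$, and they differ by
$$O(K^{1-r})+O(K^2e_i)=O(K^{n-r}).$$
Their products over $i<j$ therefore differ by $O(K^{2n-1-r})=O(K^{-3})$, which is at most one for large $\sigma$. ∎
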